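\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{{\mathbf E}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Remark}{\medskip\noindent{\em Remark: }}

\begin{document}

\title[Limits of the finite element method for a pair trade]
{Limits of the finite element method for a pair trade with frequent jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The level at which to close a pair trade can be sought from a boundary value problem for the spread between the two assets. Larsson, Lindberg and Warfheimer analyzed a finite element method for this problem when the spread is an Ornstein-Uhlenbeck type process with symmetric compound Poisson jumps. On $N$ elements their $H^1$ error bound has order $N^{-1}$, with a constant that is exponential in the square root of the jump intensity. We fix the interval, the volatility and the rate of mean reversion, and ask what holds uniformly in the jumps, for square integrable data. For linear elements the order is exactly $N^{-1/2}$ on uniform meshes and exactly $N^{-2/3}$ on the best smoothly graded meshes. In both cases the $L_2$ order is the square of the $H^1$ order, and we find the sharp dependence on the intensity. No mesh chosen independently of the jump distribution does better than $N^{-11/15}$. If the arithmetic Kakeya conjecture holds, then the exponent $2/3$ is optimal among all such meshes. The results for nonuniform meshes have versions for every fixed polynomial degree.
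\end{abstract}

\maketitle

\section{Introduction}

In pairs trading an investor buys one asset, sells a related one short, and profits if the spread between the prices returns to its usual level. The position is given up if the spread falls to a stop-loss level $a<0$, and the problem is to decide at which level $b$ to take the profit. Ekstr\"om, Lindberg and Tysk \cite{ELT} solved this problem for an Ornstein-Uhlenbeck spread. Larsson, Lindberg and Warfheimer \cite{LLW} added jumps, so that the spread satisfies
\begin{equation}\label{sde}
dU_t=-\mu U_t\,dt+dZ_t,\quad t>0.
\end{equation}
Here $\mu>0$, and $Z$ is the sum of two independent processes:
\begin{itemize}
\item[--] A Brownian motion with volatility $\sigma>0$.
\item[--] A compound Poisson process with intensity $\lambda>0$ and a symmetric jump density $\varphi$ supported in $[-J,J]$.
\end{itemize}
We write $\nu(dy)=\lambda\varphi(y)\,dy$, $\Delta_yv(x)=v(x+y)-v(x)$, and
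\[
\cI v=\int\Delta_yv\,\nu(dy),\qquad
\cS v=-\tfrac12\sigma^2v''-\cI v,\qquad
\cA v=\cS v+\mu xv'.
\]
The expected gain from waiting until the spread leaves $\Omega=(a,b)$ solves
\begin{equation}\label{bvp}
\cA v=f\ \text{ in }\Omega,\qquad v=0\ \text{ outside }\Omega,
\end{equation}
with $f(x)=-\mu x$. The candidates for the closing level are the values of $b$ for which the left derivative $v'(b)$ vanishes. Without jumps there is exactly one such value, which we call $b_0$.

Let $a=x_0<\dots<x_N=b$ be a mesh, and let $V_N$ consist of the continuous piecewise polynomials of degree at most $p$ that vanish outside $\Omega$. A finite element solution of \eqref{bvp} is a function $v_N\in V_N$ with
\begin{equation}\label{fem}
A(v_N,\phi)=(f,\phi)\quad\forall\phi\in V_N,
\end{equation}
where $A(u,\phi)=\frac12\sigma^2(u',\phi')-(\cI u,\phi)+\mu(xu',\phi)$. Functions on $\Omega$ are extended by zero, and $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L_2(\RR)$. We denote the error by $e=v-v_N$. For $p=1$ and uniform meshes it is shown in \cite[Theorem~3.2 and Corollary~3.3]{LLW} that
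\begin{equation}\label{old}
\|e\|\le C_\lambda N^{-2}\|f\|,\quad
\|e'\|\le C_\lambda N^{-1}\|f\|,\quad
|e'(b)|\le C_\lambda N^{-1/2}\|f\|
\end{equation}
for $N\ge N_\lambda$. Both $C_\lambda$ and $N_\lambda$ grow exponentially with $\sqrt\lambda$. The estimates therefore say little about a spread with many small jumps, such as a compound Poisson approximation of a model of infinite activity.

In this paper we study how far \eqref{old} can be improved. Throughout, the positive constants $C,c,N_0,\Lambda_0$ may depend on $a,b,\mu,\sigma,J,p$, and on the objects $\varphi_1,\Phi,\alpha$ fixed in the statements. They do not depend on $N,\lambda,\varphi,f$, or on the bound $\Lambda$ that we impose on the intensity. We begin with the method of \cite{LLW}.

\begin{theorem}\label{thm:uniform}
Let $p=1$, let the mesh be uniform with $N\ge N_0$, and let $1\le\Lambda\le\infty$. Set $\omega=\min\{1,\sqrt\Lambda/N\}$.
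\begin{itemize}
\item[a)] If $\lambda\le\Lambda$, then \eqref{fem} has a unique solution, and
\[
\|e\|\le C\frac{\omega}{N}\|f\|,\qquad
\|e'\|\le C\Big(\frac{\omega}{N}\Big)^{1/2}\|f\|.
\]
If $f(x)=-\mu x$, then also $|e'(b)|\le C\omega$.
\item[b)] Let $f(x)=-\mu x$, $b\ne b_0$ and $\Lambda\ge\Lambda_0$. Fix any symmetric probability density $\varphi_1$ supported in $[-1,1]$. There are $\lambda\le\Lambda$ and a rescaling $\varphi$ of $\varphi_1$, with $\int y^2\,\nu(dy)\le\sigma^2$, such that
\[
\|e\|\ge c\frac{\omega}{N},\qquad
\|e'\|\ge c\Big(\frac{\omega}{N}\Big)^{1/2},\qquad
|e'(b)|\ge c\,\omega.
\]
\end{itemize}
\end{theorem}

Thus the best constants in the first two estimates of \eqref{old} grow like $\Lambda^{1/2}$ and $\Lambda^{1/4}$. The closing level is located in \cite{LLW} by bounding $v'(b)-v_N'(b)$. For $b\neq b_0$, this difference tends to zero uniformly in the jumps if and only if $N/\sqrt\Lambda\to\infty$.

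The loss in Theorem~\ref{thm:uniform} comes from a boundary layer, so one may hope to recover the orders in \eqref{old} by grading the mesh or raising the degree. Our main result is that a second obstruction, in the interior of $\Omega$, prevents this. Set $L=b-a$. By a \emph{smoothly graded} family of meshes we mean $x_j=a+L\Phi(j/N)$, where $\Phi$ is an increasing homeomorphism of $[0,1]$ that is $C^2$ on some subinterval. For $q\ge1$ define
\[
\delta_q=\min\Big\{\frac1N\Big(\frac{\Lambda}{N^2}\Big)^{\frac1{2q}},\ N^{-\frac{q+1}{q+2}}\Big\}.
\]

\begin{theorem}\label{thm:graded}
Let $p\ge1$, $N\ge N_0$ and $N^2\le\Lambda\le\infty$.
\begin{itemize}
\item[a)] Let $\Phi(t)=t^3/(t^3+(1-t)^3)$. If $\lambda\le\Lambda$, then \eqref{fem} has a unique solution, and
\[
\|e\|\le C\delta_p^2\|f\|,\qquad \|e'\|\le C\delta_p\|f\|.
\]
If $\varphi$ is nonincreasing on $(0,\infty)$, then $\delta_p$ can be replaced by $N^{-1}$, for every $\lambda$.
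\item[b)] For every smoothly graded family there are $\lambda\le\Lambda$, a smooth jump density $\varphi$ and $f\ne0$, depending on $N$, such that every solution of \eqref{fem} satisfies
\[
\|e\|\ge c\,\delta_p^2\|f\|,\qquad \|e'\|\ge c\,\delta_p\|f\|.
\]
\end{itemize}
\end{theorem}

For arbitrary meshes our lower bound depends on how many arithmetic progressions the nodes can form. Call $\alpha\ge1$ a \emph{progression exponent} if there are $K\ge2$ and $C_\alpha$ such that the $K$-term progressions in any finite set $Y\subset\ZZ$ have at most $C_\alpha(\#Y)^\alpha$ different common differences. By a theorem of Katz and Tao \cite{KT}, recalled in Section~\ref{sec:locking}, $7/4$ is a progression exponent. The arithmetic Kakeya conjecture, in the form \cite[Conjecture~$1'$]{GR}, says that every $\alpha>1$ is one.

\begin{theorem}\label{thm:any}
Let $\alpha$ be a progression exponent, $p\ge1$, $N\ge N_0$ and $N^2\le\Lambda\le\infty$. For every mesh with $N$ elements there are $\lambda\le\Lambda$, a smooth jump density $\varphi$ and $f\ne0$ such that every solution of \eqref{fem} satisfies
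\[
\|e\|\ge c\,\delta_{p\alpha}^2\|f\|,\qquad \|e'\|\ge c\,\delta_{p\alpha}\|f\|.
\]
The constants $c$ and $N_0$ do not depend on the mesh.
\end{theorem}

In particular, no choice of meshes and no fixed degree gives the orders $N^{-2}$ and $N^{-1}$ uniformly in the jumps. For $p=1$ and $\Lambda=\infty$, the best $H^1$ exponent over all meshes lies between $2/3$ and $11/15$. It equals $2/3$ if the arithmetic Kakeya conjecture is true. We have not closed this gap unconditionally.

\Remark In Theorems~\ref{thm:graded}~b) and~\ref{thm:any} the mesh is chosen before $\varphi$. The examples have an oscillating right hand side and, in general, a large jump variance. They limit estimates that hold for all $f\in L_2$, as \eqref{old} does, and make no claim about the particular choice $f(x)=-\mu x$. The truncated normal densities used in the computations of \cite{LLW} are covered by the last sentence of Theorem~\ref{thm:graded}~a).

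\medskip
Apart from \cite{LLW}, the closest earlier work concerns nonlocal diffusion with a horizon parameter. Tian and Du \cite{TD} proved convergence of Galerkin methods when the horizon and the mesh size tend to zero independently, and rates in these two parameters are given in \cite{DXYZ,MS,HST}. These papers follow a given family of kernels to its local limit. For the fractional Laplacian, a boundary singularity leads to the energy order $1/2$, and grading improves it \cite{AB}. A loss of order in the worst case over a parameter is called locking, following Babu\v{s}ka and Suri \cite{BS}. We know of no earlier sharp rates over all symmetric jump distributions, and of no earlier example of the interior locking found here.

Section~\ref{sec:upper} contains the proofs of the upper bounds. They combine fluctuation theory for L\'evy processes with the duality argument of Schatz \cite{Schatz}, which is also used in \cite{LLW}. The examples are constructed in Section~\ref{sec:lower}.

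\section{Proof of the upper bounds}\label{sec:upper}

We first collect some elementary facts. Write $\|\cdot\|_I$ for the norm in $L_2(I)$ and $\cD=H^2(\Omega)\cap H_0^1(\Omega)$. For functions that are piecewise in $H^2$, the operator $\cS$ is applied pointwise almost everywhere. Its energy norm is given by
\[
\en u^2=\tfrac12\sigma^2\|u'\|^2+\tfrac12\int\|\Delta_yu\|^2\,\nu(dy)=\int\psi(\xi)|\hat u(\xi)|^2\,d\xi,
\]
where $\hat u$ is the unitary Fourier transform and
\[
\psi(\xi)=\tfrac12\sigma^2\xi^2+\int(1-\cos y\xi)\,\nu(dy)
\]
is the symbol of $\cS$. On $H_0^1(\Omega)$ we have
\begin{equation}\label{garding}
A(u,u)=\en u^2-\tfrac12\mu\|u\|^2,\qquad |A(u,w)|\le C\en u\,\en w.
\end{equation}
The adjoint of $\cA$ is $\cA^*w=\cS w-\mu(xw)'$.

The strength of the noise at the length scale $r>0$ is measured by
\[
\Psi(r)=\frac{\sigma^2}{r^2}+\int\min\Big\{1,\frac{y^2}{r^2}\Big\}\,\nu(dy),\qquad R(r)=\Psi(r)^{-1/2}.
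\]
We use without comment that $R$ is increasing, $R(r)/r$ is nonincreasing, and $R(r)\le r/\sigma$. The tail $\bar\nu(r)=\nu(\{|y|>r\})$ is continuous and at most $\Psi(r)$. Hence
\begin{equation}\label{tail}
\int_{|y|>d}R(|y|)\,\nu(dy)\le\int_{|y|>d}\bar\nu(|y|)^{-1/2}\,\nu(dy)=2\bar\nu(d)^{1/2},\quad d\ge0.
\end{equation}
Since $\|\Delta_yu\|\le\min\{2\|u\|,|y|\|u'\|\}$, we also have
\begin{equation}\label{above}
\en u^2\le2\Psi(r)\big(\|u\|^2+r^2\|u'\|^2\big),\quad r>0.
\end{equation}

Now let $u\in H^2(I)\cap H_0^1(I)$, where $I$ is an interval of length $r$. With $k=\lceil r/|y|\rceil$ we get $2\|u\|^2=\|\Delta_{ky}u\|^2\le k^2\|\Delta_yu\|^2$. Together with $\|u\|\le r\|u'\|$ this gives $\|u\|\le2R(r)\en u$. Since $\en u^2=(\cS u,u)$, it follows that
\begin{equation}\label{poincare}
\en u\le2R(r)\|\cS u\|_I,\qquad \|u\|\le4R(r)^2\|\cS u\|_I.
\end{equation}

\subsection{The boundary value problem}
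The first lemma allows us to move the drift to the right hand side.

\begin{lemma}\label{lem:stab}
For $f\in L_2(\Omega)$, each of the equations $\cA v=f$ and $\cA^*v=f$ in $\Omega$ has a unique solution $v\in\cD$, and $\en v+\|\cS v\|_\Omega\le C\|f\|$.
\end{lemma}

\begin{proof}
The operator $\cI$ is bounded on $L_2(\RR)$ and on $H^1(\RR)$. Therefore weak solutions belong to $\cD$, and to $C^2([a,b])$ if $f\in H^1(\Omega)$.

Let $\tau$ be the exit time of $U$ from $\Omega$. By \eqref{sde}, $U_t$ is the sum of a centered normal variable with variance $s_t^2=\sigma^2(1-e^{-2\mu t})/(2\mu)$ and an independent variable. So its density is at most $1/s_t$, and $\PP_x(\tau>1)\le\theta<1$, where $\theta$ depends only on $L/s_1$. If $\cA v=f\in H^1(\Omega)$, then It\^o's formula and the Markov property at integer times give
\[
|v(x)|=\Big|\E_x\int_0^\tau f(U_t)\,dt\Big|
\le\sum_{k\ge0}\theta^k\int_0^1\frac{dt}{s_t}\,\|f\|_{L_1}\le C\|f\|.
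\]
This proves uniqueness. As in \cite[Theorem~3.1]{LLW}, the Fredholm alternative then gives bounded solution operators for both equations. The bound $\|v\|\le C\|f\|$ extends to $f\in L_2$ by density, and to the adjoint equation by duality. Now \eqref{garding} bounds $\en v$, and the equation bounds $\|\cS v\|_\Omega$.
\end{proof}

The same argument with $\mu=0$ shows that $v=G\cS v$ for $v\in\cD$, where
\[
Gg(x)=\E_x\int_0^{\tau_\Omega}g(Z_t)\,dt
\]
and $\tau_I$ denotes the exit time of $Z$ from $I$. The operator $G$ is symmetric and preserves positivity. To estimate it we recall the following result; see \cite[Theorem~VI.20]{Bertoin} and \cite[Section~3, Proposition~3.5]{GrRy}.

\begin{theorem}\label{thm:renewal}
Let $Z$ be a symmetric L\'evy process on $\RR$ that is not compound Poisson, and let $H$ be the suitably normalized renewal function of its ladder height process. Then $H$ is nondecreasing and subadditive, and for $g\ge0$ and $x>0$,
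\[
\E_x\int_0^{\tau_{(0,\infty)}}g(Z_t)\,dt=\int_{[0,x]}H(dz)\int_{[0,\infty)}g(x+y-z)\,H(dy).
\]
Moreover, $\E_x\tau_{(0,r)}\ge cH(\min\{x,r-x\})H(r)$ for $0<x<r$, with an absolute constant $c>0$.
\end{theorem}

\begin{lemma}\label{lem:local}
Let $v\in\cD$, and let $I\subset(-\infty,a+r)$ be an open interval of length $d$, where $r>0$. Then
\begin{align}
\|v\|_I&\le CR(r)\big(R(d)R(L)\big)^{1/2}\|\cS v\|_\Omega,\label{local}\\
|v(x)|&\le CR(x-a)\|\cS v\|_{L_\infty(\Omega)},\quad x\in\Omega.\label{point}
\end{align}
\end{lemma}

\begin{proof}
Since $\cS$ commutes with translations, we may take $a=0$. The function $u(x)=\E_x\tau_{(0,r)}$ satisfies $\cS u=1$ in $(0,r)$, and $u\ge cH(r)^2$ on the middle third of this interval. Thus \eqref{poincare} yields the known bound $H\le CR$ (cf.\ \cite{BGR}).

By subadditivity, $H(dy)$ gives mass at most $H(d)$ to an open interval of length $d$. Theorem~\ref{thm:renewal} therefore shows that
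\[
G1_I(x)\le H(x)H(d),\qquad G1_\Omega(x)\le H(x)H(L).
\]
The second bound proves \eqref{point}. The first, with the strong Markov property at the hitting time of $\bar I$, gives $G1_I\le H(r)H(d)$ on all of $\Omega$. Let $g$ be the restriction of $\cS v$ to $\Omega$. The Cauchy-Schwarz inequality gives $v^2\le G1_\Omega\cdot G(g^2)$, so that
\[
\|v\|_I^2\le H(r)H(L)\,(G1_I,g^2)\le H(r)^2H(L)H(d)\|g\|^2.\qedhere
\]
\end{proof}

We next decompose $v$ according to the distance to the boundary. Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi(t)+\chi(3-t)=1$. Set
\[
\chi_d(x)=\chi\big((x-a)/d\big),\qquad \eta_d=\chi_d-\chi_{d/2},\qquad d_j=2^{-j}L/3.
\]
Then $\eta_d$ is supported in $[a+d/2,a+2d]$, and
\begin{equation}\label{dyadic}
\chi_{d_0}v=\sum_{j=0}^{m-1}\eta_{d_j}v+\chi_{d_m}v.
\end{equation}
The function $1-\chi_{d_0}$ is the mirror image of $\chi_{d_0}$, and $\cS$ commutes with reflections. It will therefore be enough to treat the part \eqref{dyadic} of $v$.

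\begin{lemma}\label{lem:cut}
If $v\in\cD$ and $0<d\le L/3$, then
\[
\|\cS(\chi_dv)\|_{(a,\infty)}+\|\cS(\eta_dv)\|\le Cd^{-1/2}\|\cS v\|_\Omega.
\]
\end{lemma}

\begin{proof}
Take $a=0$ and $\|\cS v\|_\Omega=1$. Let $I=(0,9d)$ and $B=(R(L)/R(d))^{1/2}$, so that $1\le B\le(L/d)^{1/2}$. By \eqref{local},
\begin{equation}\label{pieces}
\|v\|_I\le CBR(d)^2,\qquad \|v\|_{I+y}\le CBR(d)R(|y|)\quad\text{for }|y|>d.
\end{equation}
Write $\cS=\cS_0+\cS_1$, where $\cS_1=-\int_{|y|>d}\Delta_y\,\nu(dy)$, and let $\eta$ be either $\chi_d$ or $\eta_d$. Minkowski's inequality, \eqref{pieces}, \eqref{tail} and $\bar\nu(d)\le R(d)^{-2}$ give
\begin{equation}\label{long}
\|\cS_1v\|_I+\|\cS_1(\eta v)\|\le CB,\qquad\text{and hence}\qquad\|\cS_0v\|_{I\cap\Omega}\le CB.
\end{equation}

For the short jumps we use the usual Caccioppoli argument. Let $\en\cdot_0$ be the energy norm of $\cS_0$ and $\zeta=\chi_{4d}$. Expanding the squares, we find
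\[
\en{\zeta v}_0^2=(\cS_0v,\zeta^2v)+\tfrac12\sigma^2\|\zeta'v\|^2
+\tfrac12\int_{|y|\le d}\big((\Delta_y\zeta)^2v,\,v(\cdot+y)\big)\,\nu(dy).
\]
The last two terms involve only values of $v$ in $I$, so
\begin{equation}\label{cacc}
\en{\zeta v}_0^2\le CB\|v\|_I+C\Psi(d)\|v\|_I^2\le CB^2R(d)^2.
\end{equation}
Finally, the product rule reads
\[
\cS_0(\eta v)-\eta\cS_0v=v\cS_0\eta-\sigma^2\eta'v'-\int_{|y|\le d}\Delta_y\eta\,\Delta_yv\,\nu(dy).
\]
The right hand side involves $v$ only on $(-\infty,3d]$, where $v=\zeta v$. Taylor's formula and the symmetry of $\nu$ give $|\cS_0\eta|\le C\Psi(d)$, and $|\Delta_y\eta|\le C|y|/d$. By the Cauchy-Schwarz inequality, \eqref{pieces} and \eqref{cacc}, the $L_2(\RR)$ norm of the right hand side is at most
\[
C\Psi(d)\|v\|_I+C\Psi(d)^{1/2}\en{\zeta v}_0\le CB.
\]
The lemma now follows from \eqref{long}, since $\eta=0$ on $[2d,\infty)$ and $\eta_d=0$ on $(-\infty,0]$.
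\end{proof}

\begin{corollary}\label{cor:reg}
If $v\in\cD$, $\|\cS v\|_\Omega\le1$ and $0<d\le L/3$, then
\[
\en{\chi_dv}\le Cd^{1/2},\qquad \|v'\|_{L_\infty}\le C,\qquad \|v''\|_\Omega\le C(1+\lambda)^{1/4}.
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:cut} and \eqref{poincare} give the first bound, and also $\|\chi_dv\|\le Cd^{3/2}$. Since $\|\cI u\|\le2\lambda\|u\|$, we obtain
\[
\|(\chi_dv)''\|_\Omega\le Cd^{-1/2}(1+\lambda d^2).
\]
Since $\eta_dv\in H^2(\RR)$ and $\psi(\xi)\ge\frac12\sigma^2\xi^2$, we have $\|(\eta_dv)''\|\le Cd^{-1/2}$, and so $|(\eta_dv)'|\le C$. The supports of the $\eta_{d_j}$ have bounded overlap, which gives the second bound. For the third, use \eqref{dyadic} with $d_m$ comparable to $(1+\lambda)^{-1/2}$.
\end{proof}

\subsection{The finite element method}
We approximate each term of \eqref{dyadic} by first smoothing it on a scale $r$, which may be much larger than the local mesh size, and then interpolating.

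\begin{lemma}\label{lem:approx}
Let $d\le L/3$, and let $u\in H^2(\RR)$ be supported in $[a+d/2,a+2d]$. Suppose that the elements meeting $[a,a+9d/4]$ have length at most $h$. Then
\[
\inf_{\phi\in V_N}\en{u-\phi}\le Cr\|\cS u\|
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $r=h(1+\lambda h^2)^{1/(2p)}$,
\item[(ii)] $r=(dh^{p+1})^{1/(p+2)}$,
\item[(iii)] $r=h$ and $\varphi$ is nonincreasing on $(0,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\|\cS u\|=1$. From $\xi^2\le C\psi(\xi)$ and \eqref{poincare} we get
\begin{equation}\label{ubounds}
\|u''\|\le C\en{u'}\le C,\qquad \|u'\|\le C\en u\le CR(d).
\end{equation}
If $r\ge d/4$, we take $\phi=0$. Otherwise $h\le r<d/4$ in all three cases. Let $u_r$ be the convolution of $u$ with $r^{-1}\rho(\cdot/r)$, where $\rho$ is a fixed smooth probability density supported in $[-1,1]$. Then $u_r$ is supported in $[a+d/4,a+9d/4]\subset\Omega$, and
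\[
|\hat u-\hat u_r|\le r|\xi||\hat u|,\qquad |r\xi|^k|\hat u_r|\le C|\hat u|,\quad 0\le k\le p+1.
\]
In particular, $\en{u-u_r}\le r\en{u'}\le Cr$. Let $\phi\in V_N$ be the Lagrange interpolant of $u_r$. The standard interpolation estimates and \eqref{above} give
\begin{equation}\label{interp}
\en{u_r-\phi}^2\le Ch^{2p+2}\int\Psi(h)\,\xi^{2p+2}|\hat u_r|^2\,d\xi.
\end{equation}
In case (i) we use $\Psi(h)\le\sigma^2h^{-2}+\lambda$ and $\|u_r^{(p+1)}\|\le Cr^{1-p}$. The right hand side is then at most $Ch^{2p}(1+\lambda h^2)r^{2-2p}=Cr^2$.

In the other cases we split the jumps according to the frequency. Since $y^2\xi^2\le C(1-\cos y\xi)$ for $|y\xi|\le1$, we have
\begin{equation}\label{split}
\Psi(h)\le C\frac{\psi(\xi)}{h^2\xi^2}+\bar\nu(1/|\xi|),\quad \xi\ne0.
\end{equation}
The contribution of the first term to \eqref{interp} is at most
\[
Ch^{2p}\en{u_r^{(p)}}^2\le Ch^{2p}r^{2-2p}\en{u'}^2\le Cr^2.
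\]
In case (ii) we use $\bar\nu(1/|\xi|)\le\Psi(1/|\xi|)\le(1+d^2\xi^2)\Psi(d)$. By \eqref{ubounds}, the second term of \eqref{split} contributes at most
\[
Ch^{2p+2}\big(r^{-2p}+d^2r^{-2p-2}\big)\Psi(d)\|u'\|^2\le Cd^2(h/r)^{2p+2}=Cr^2.
\]
In case (iii), $\varphi$ is a mixture of uniform densities on intervals $[-t,t]$. Such a density has no mass in $\{|y\xi|>1\}$ unless $t|\xi|>1$, and then the mean of $1-\cos y\xi$ is at least $1-\sin1$. Hence $\bar\nu(1/|\xi|)\le C\psi(\xi)$, and the second term contributes at most $Ch^{2p+2}\en{u_r^{(p+1)}}^2\le Ch^2$.
\end{proof}

\begin{proof}[Proof of the norm estimates in Theorems~\ref{thm:uniform}~a) and~\ref{thm:graded}~a)]
Let $\delta$ denote the asserted $H^1$ order, that is, $(\omega/N)^{1/2}$, $\delta_p$ or $N^{-1}$. We claim that
\begin{equation}\label{best}
\inf_{\phi\in V_N}\en{w-\phi}\le C\delta\|\cS w\|_\Omega,\quad w\in\cD.
\end{equation}
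Let $\|\cS w\|_\Omega=1$. Both meshes are symmetric about the midpoint of $\Omega$. By \eqref{dyadic}, Lemma~\ref{lem:cut} and Corollary~\ref{cor:reg}, the left hand side is at most
\begin{equation}\label{sum}
Cd_m^{1/2}+C\sum_{j<m}d_j^{-1/2}r_j,
\end{equation}
where $r_j$ is any value of $r$ allowed by Lemma~\ref{lem:approx} for $d=d_j$.

On the uniform mesh, let $h=L/N$, choose $d_m$ comparable to $h$, and use (ii) with $p=1$. Then \eqref{sum} is at most $Ch^{1/2}+Ch^{2/3}\sum_{j<m}d_j^{-1/6}\le Ch^{1/2}$. This proves \eqref{best} for $\Lambda\ge N^2$. If $\Lambda<N^2$, then $\Psi(h)\le Ch^{-2}$, and we let $\phi$ interpolate $w$. By \eqref{above} and Corollary~\ref{cor:reg},
\[
\en{w-\phi}\le Ch\|w''\|_\Omega\le C\Lambda^{1/4}/N=C\delta.
\]

On the graded mesh, choose $d_m$ comparable to $N^{-3}$. Since $\Phi(t)\ge t^3$ and $\Phi'(t)\le48t^2$, Lemma~\ref{lem:approx} applies for $j<m$ with $h=Cd_j^{2/3}/N$. The better of (i) and (ii) gives $r_j\le Cd_j^{2/3}\delta_p$, and (iii) gives $r_j\le Cd_j^{2/3}/N$. Since $\sum_jd_j^{1/6}<\infty$, we again obtain \eqref{best}.

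We conclude as in \cite{Schatz}. Let $v_N$ solve \eqref{fem}, so that $A(e,\phi)=0$ for $\phi\in V_N$. Let $w\in\cD$ solve $\cA^*w=e$. Then $\|e\|^2=A(e,w-\phi)$, and \eqref{garding}, \eqref{best} and Lemma~\ref{lem:stab} give $\|e\|\le C\delta\en e$. Consequently, with a suitable $\phi\in V_N$,
\[
\en e^2=A(e,v-\phi)+\tfrac12\mu\|e\|^2\le C\delta\|f\|\,\en e+C\delta^2\en e^2.
\]
Since $\delta\le N^{-1/2}$, the last term can be absorbed for $N\ge N_0$. Hence
\begin{equation}\label{energyerror}
\en e\le C\delta\|f\|,\qquad \|e\|\le C\delta^2\|f\|.
\end{equation}
The case $f=0$ shows that the square linear system \eqref{fem} is nonsingular.
\end{proof}

\subsection{The derivative at the boundary}
Here and in Section~\ref{sec:layer}, $p=1$, $f(x)=-\mu x$, and the mesh is uniform with $h=L/N$. We denote by $P$ the operator that replaces a function by its mean value on each element.

\begin{proof}[End of the proof of Theorem~\ref{thm:uniform}~a)]
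By Lemma~\ref{lem:stab} and Corollary~\ref{cor:reg} we have $|v'|\le C$. Since $v_N'=Pv'-Pe'$, it follows that $|e'(b)|\le C+h^{-1/2}\|e'\|\le C$. It remains to consider $\Lambda<N^2$.

The function $\cS v=f-\mu xv'$ is bounded by $C$ on $\Omega$, so the reflected form of \eqref{point} gives $|v(x)|\le CR(b-x)$. For $b-h<x<b$ we thus have $|v(x+y)|\le C(h+R(|y|))$. By \eqref{tail} with $d=0$,
\[
|v''(x)|\le C+C|\cI v(x)|\le C(1+\lambda h+\sqrt\lambda)\le C\sqrt\Lambda.
\]
Therefore $|v'(b)-Pv'(b)|\le C\omega$.

To estimate $Pe'(b)$, let $d=h\lceil N/(2\sqrt\Lambda)\rceil$, which is comparable to $\Lambda^{-1/2}$. Let $z\in V_N$ be the tent function with support $[b-h-d,b]$ and peak $z(b-h)=1$. The equation $A(e,z)=0$ reads
\[
\tfrac12\sigma^2Pe'(b)=\frac{\sigma^2}{2d}\int_{b-h-d}^{b-h}e'\,dx-(\cI e,z)+\mu(xe',z).
\]
The Cauchy-Schwarz inequality for the nonnegative form $-(\cI\,\cdot,\cdot)$ gives $|(\cI e,z)|\le\sqrt{2\lambda}\,\en e\,\|z\|$. With \eqref{energyerror} we obtain
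\[
|Pe'(b)|\le C\big(d^{-1/2}+(\Lambda d)^{1/2}\big)\en e\le C\sqrt\Lambda/N=C\omega.
\]
Since $e'(b)=v'(b)-Pv'(b)+Pe'(b)$, the estimate follows.
\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

In both examples we first bound the energy error from below. To pass to other norms we use that $A(e,e)=A(e,v)$ for every solution of \eqref{fem}, that is,
\begin{equation}\label{identity}
\en e^2=(e,\cA^*v)+\tfrac12\mu\|e\|^2.
\end{equation}

\subsection{The boundary layer example}\label{sec:layer}
The jumps will be short, and will contribute a small fixed fraction of the variance.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}~b)]
Let $m_2=\int y^2\varphi_1(y)\,dy$. For $0<\epsilon\le1/4$ and $0<\ell<\min\{\epsilon^4,J,L/2\}$, set
\[
\varphi(y)=\ell^{-1}\varphi_1(y/\ell),\qquad \lambda=\frac{\epsilon\sigma^2}{m_2\ell^2}.
\]
Then $\int y^2\,\nu(dy)=\epsilon\sigma^2$. Until $\epsilon$ is fixed, all constants are independent of $\epsilon$ and $\ell$. Define
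\[
\kappa_1(x)=\frac2{m_2}\int_{|x|}^\infty(y-|x|)\varphi_1(y)\,dy,\qquad \kappa(x)=\ell^{-1}\kappa_1(x/\ell).
\]
The function $\kappa_1$ is a Lipschitz probability density supported in $[-1,1]$, with $\kappa_1(0)>0$. Differentiating twice shows that $\cI u=\frac12\epsilon\sigma^2(\kappa*u')'$ for $u\in H^1(\RR)$.

Put $w=v'$ and $w_N=v_N'$. Both have mean value zero on $\Omega$, and $|w|\le C$. With
\[
Tw(x)=\frac{2\mu}{\sigma^2}\int_a^xt\big(1+w(t)\big)\,dt,
\]
the equations \eqref{bvp} and \eqref{fem} say that the two functions
\begin{equation}\label{integrated}
w+\epsilon\,\kappa*w-Tw,\qquad w_N+\epsilon P(\kappa*w_N)-PTw_N
\end{equation}
are constant on $\Omega$. For $\epsilon=0$ the solution of the first equation is
\[
w_0(x)=Le^{\mu x^2/\sigma^2}\Big/\int_a^be^{\mu t^2/\sigma^2}\,dt-1,
\]
and $\beta=w_0(b)$ is nonzero because $b\ne b_0$. The function $g=w-w_0+\epsilon\,\kappa*w$ has mean value $O(\epsilon)$ on $\Omega$ and satisfies $g'=2\mu\sigma^{-2}xg+O(\epsilon)$. Solving this differential equation gives $g=O(\epsilon)$, and hence $|w-w_0|\le C\epsilon$.

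By \eqref{integrated}, $w'=-\epsilon\,\kappa'*w+O(1)$ on $\Omega$, so $|w'|\le C\epsilon/\ell$. On $(b-2\ell,b)$ we have $w=\beta+O(\epsilon)$, while $w=0$ to the right of $b$. Therefore
\[
w'(x)=\frac\epsilon\ell\Big(\beta\kappa_1\Big(\frac{x-b}\ell\Big)+O(\epsilon)\Big),\quad b-\ell<x<b.
\]
It follows that there is $c_1>0$ such that, for small $\epsilon$, the function $w'$ has constant sign and satisfies $|w'|\ge c\epsilon/\ell$ on $(b-c_1\ell,b)$. Suppose that $h\le c_1\ell$. At least half of this interval is then covered by whole elements, and so
\begin{equation}\label{layer}
\|e'\|^2\ge\|w-Pw\|^2\ge c\epsilon^2h^2/\ell,\qquad |w(b)-Pw(b)|\ge c\epsilon h/\ell.
\end{equation}

Next let $z=Pw-w_N$. By \eqref{integrated}, the function $z+\epsilon P(\kappa*e')-P(Tw-Tw_N)$ is constant. Since $z$ has mean value zero,
\[
\|z\|_{L_\infty}\le2\epsilon\|e'\|_{L_\infty}+C\|e'\|.
\]
Here $\|e'\|_{L_\infty}\le\|z\|_{L_\infty}+C\epsilon h/\ell$. Moreover, part a) with $\Lambda=1+\lambda$ gives $\|e'\|\le Ch\ell^{-1/2}\le C\epsilon^2h/\ell$. Hence $\|z\|_{L_\infty}\le C\epsilon^2h/\ell$, and \eqref{layer} yields
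\[
|e'(b)|\ge(c\epsilon-C\epsilon^2)h/\ell.
\]

We now fix a sufficiently small $\epsilon$ and choose
\[
\ell=\max\Big\{\frac h{c_1},\Big(\frac{\epsilon\sigma^2}{m_2\Lambda}\Big)^{1/2}\Big\}.
\]
This is an admissible value when $N$ and $\Lambda$ are large. Then $\lambda\le\Lambda$ and $h/\ell\ge c\omega$, which proves the bounds for $\|e'\|$ and $|e'(b)|$. Finally, $\|\cA^*v\|_\Omega\le C$ by Lemma~\ref{lem:stab}, and $\|e\|\le C$ by part a). So \eqref{identity} gives $\|e\|\ge c\|e'\|^2\ge c\omega/N$.
\end{proof}

\Remark If $b=b_0$, then $w_0(a)\ne0$, since $w_0$ is strictly convex and has mean value zero. The same proof at the endpoint $a$ then gives the lower bounds for $\|e\|$ and $\|e'\|$. These two bounds therefore hold for every $b$. The example also has $\|v''\|_\Omega\ge c\lambda^{1/4}$, so the exponent $1/4$ in Corollary~\ref{cor:reg} is sharp.

\subsection{The locking example}\label{sec:locking}
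Jumps of length $\ell$ do not change a function of period $\ell$. They do change its piecewise polynomial approximations, unless the nodes nearly repeat with the same period. We shall choose $\ell$ so that they do not.

We first justify the exponent $7/4$. Katz and Tao \cite[Theorem~1.1]{KT} prove the following. If $\Gamma\subset\ZZ^2$ and each of $s$, $t$, $s+t$, $s+2t$ takes at most $m$ values for $(s,t)\in\Gamma$, then $s-t$ takes at most $m^{7/4}$ values. Let $\Gamma$ consist of the pairs $(i,i+6j)$ of endpoints of the seven-term progressions in $Y$. Then $s$, $t$, $(s+t)/2$ and $(s+2t)/3$ all lie in $Y$. So $j$ takes at most $(\#Y)^{7/4}$ values.

We prove Theorems~\ref{thm:graded}~b) and~\ref{thm:any} together. For Theorem~\ref{thm:any}, let $K$ belong to $\alpha$ as in the definition, and let $Q$ be the closed middle third of $\Omega$. For Theorem~\ref{thm:graded}~b), set $\alpha=1$ and $K=2$, and let $Q\subset\Omega$ be the image under $a+L\Phi$ of a closed interval on which $\Phi$ is $C^2$. In both cases put
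\[
q=p\alpha,\qquad \delta=\delta_q,\qquad n=N\delta,\qquad \lambda=N^2n^{2q}.
\]
The definition of $\delta_q$ gives
\begin{equation}\label{param}
n\ge1,\qquad \delta\le N^{-2/3},\qquad \lambda\le\Lambda,\qquad \lambda\le\delta^{-4}.
\end{equation}
A \emph{window} is an interval $W=(t,t+(2K+3)\delta)\subset Q$, and its \emph{core} is $I=[t+2\delta,t+3\delta]$. Let $X$ be the set of nodes. For $\delta\le\ell\le2\delta$ define
\[
s_\ell(x)=\min\Big\{\delta,\ \max_{0\le k<K}\dist(x+k\ell,X)\Big\}.
\]
This function is $1$-Lipschitz, and on $I$ it depends only on the nodes in $W$.

\begin{lemma}\label{lem:choice}
For $N\ge N_0$ there are $\ell\in[\delta,2\delta]$ and at least $c/\delta$ disjoint windows on whose cores $s_\ell>0$ and
\begin{equation}\label{good}
\int_Is_\ell(x)^{-2p-2}\,dx\le C\lambda\delta^{1-2p}.
\end{equation}
\end{lemma}

\begin{proof}
There are at least $c/\delta$ disjoint windows, and at least half of them contain at most $Cn$ nodes each. We keep only these, and consider one of them, $W$. Let $r_0=c_0\delta n^{-\alpha}$, where $0<c_0<1$, and call $\ell\in[\delta,2\delta]$ \emph{resonant} if $\min_Is_\ell<r_0$. We claim that, for a small fixed $c_0$, the resonant values have measure at most $\delta/4$.

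For an arbitrary mesh, let
\[
Y=\{m\in\ZZ:\ \dist(mr_0,X\cap W)\le Kr_0\},
\]
so that $\#Y\le Cn$. Suppose that $x\in I$ and $s_\ell(x)<r_0$, and let $i,j$ be integers nearest to $x/r_0$ and $\ell/r_0$. Then $i+kj\in Y$ for $0\le k<K$. Thus $j$ takes at most $Cn^\alpha$ values, and the resonant values have measure at most $Cn^\alpha r_0=Cc_0\delta$.

For a smoothly graded mesh, the nodes $x_i,x_j$ in $W$ satisfy $|j-i|\le Cn$. Taylor's formula gives $x_j-x_i=(j-i)h_W+O(\delta^2)$, where $h_W$ does not depend on $i,j$. A resonant $\ell$ lies within $2r_0$ of such a difference. So the resonant values have measure at most $Cn(r_0+\delta^2)\le C(c_0+N^{-1/3})\delta$. This proves the claim in both cases.

For every $r>0$, the set of $(x,\ell)\in I\times[\delta,2\delta]$ with $s_\ell(x)<r$ has area at most $C(nr)^2$. This is trivial for $r>\delta$, and otherwise both $x$ and $x+\ell$ must lie within $r$ of $X\cap W$. Summing over dyadic ranges of $s_\ell$, we get
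\[
\int_{\ell\text{ not resonant}}\int_Is_\ell^{-2p-2}\,dx\,d\ell
\le C\sum_{i\ge0}(2^ir_0)^{-2p-2}(2^ir_0n)^2\le Cn^2r_0^{-2p}.
\]
The last expression is at most $C\lambda\delta^{2-2p}$. By Markov's inequality, the nonresonant $\ell$ that satisfy \eqref{good} have measure at least $\delta/2$. Averaging over the windows that we kept, we find one $\ell$ that serves at least half of them.
\end{proof}

We fix this $\ell$ and these windows. The next lemma says that a finite element function which is nearly $\ell$-periodic on a window has, in a weak sense, a small derivative of order $p+1$ on the core.

\begin{lemma}\label{lem:rigid}
Let $W$ be one of the windows. Let $\Theta$ be smooth and supported in the interior of its core $I$, with $|\Theta^{(j)}|\le C\delta^{-j}$ for $0\le j\le p+1$. Then
\[
|(\phi,\Theta^{(p+1)})|\le C\lambda^{1/2}\delta^{1/2-p}\|\Delta_\ell\phi\|_W,\quad \phi\in V_N.
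\]
\end{lemma}

\begin{proof}
Let $t_0$ be the left endpoint of $I$, and define $\rho_i=s_\ell(t_i)$ and $t_{i+1}=t_i+\rho_i/4$. Let $t_m$ be the last of these points in $I$, and note that $m\ge1$. By the Lipschitz property, $\frac34\rho_i\le s_\ell\le\frac54\rho_i$ on $[t_i,t_{i+1}]$. Hence
\begin{equation}\label{whitney}
\sum_{i=0}^m\rho_i^{-2p-1}\le C\int_Is_\ell^{-2p-2}\,dx.
\end{equation}
With $t_{-1}=t_0$, the interval $I_i=[t_{i-1},t_{i+1}]\cap I$ is contained in $(t_i-\rho_i,t_i+\rho_i)$. Using a smooth step between each pair of consecutive points, we write $\Theta=\sum_{i=0}^m\Theta_i$, where $\Theta_i$ is smooth and supported in $I_i$, and $|\Theta_i^{(p+1)}|\le C\rho_i^{-p-1}$.

By the definition of $s_\ell$, for each $i$ there is $k<K$ such that $\phi(\cdot+k\ell)$ is a single polynomial of degree at most $p$ on $I_i$. This polynomial is orthogonal to $\Theta_i^{(p+1)}$. Moreover,
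\[
|\phi-\phi(\cdot+k\ell)|\le g:=\sum_{j=0}^{K-2}|\Delta_\ell\phi(\cdot+j\ell)|.
\]
Therefore $|(\phi,\Theta_i^{(p+1)})|\le C\rho_i^{-p-1/2}\|g\|_{I_i}$. The intervals $I_i$ have bounded overlap, and $\|g\|_I\le K\|\Delta_\ell\phi\|_W$. The result follows by summing over $i$ and using the Cauchy-Schwarz inequality, \eqref{whitney} and \eqref{good}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:graded}~b) and~\ref{thm:any}]
Fix $\zeta\in C_0^\infty(\Omega)$ with $\zeta=1$ near $Q$, and set
\[
v(x)=\zeta(x)\sin(2\pi x/\ell).
\]
For large $N$ we have $\Delta_\ell v=0$ on $Q$ and $\ell<J/2$. Let $\varphi$ be a smooth symmetric density supported within distance $\gamma$ of $\{-\ell,\ell\}$, where $\gamma\le\min\{\ell,\lambda^{-1/2}\}$. As $\gamma\to0$,
\[
\cI v\to\zeta_1(x)\sin(2\pi x/\ell)\ \text{ in }L_2,\qquad
\zeta_1=\tfrac12\lambda\big(\zeta(\cdot+\ell)-2\zeta+\zeta(\cdot-\ell)\big).
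\]
We take $\gamma$ so small that $\cI v$ is within distance $1$ of this limit, and define $f=\cA v$ on $\Omega$. Then $v$ solves \eqref{bvp}, and $f\neq0$ by uniqueness. By \eqref{param}, $|\zeta_1|+|\zeta_1'|\le C\lambda\ell^2\le C\delta^{-2}$. It follows that
\begin{equation}\label{data}
\|f\|+\|\cA^*v\|_\Omega\le C\delta^{-2},\qquad
|(u,\cA^*v)|\le C\delta^{-1}\|u'\|,\quad u\in H_0^1(\Omega).
\end{equation}
For the second bound we integrate by parts in the terms $(u,v'')$ and $(u\zeta_1,\sin(2\pi\,\cdot/\ell))$.

Let $v_N$ solve \eqref{fem}, and let $W$ be one of the windows, with left endpoint $t$. Take
\[
\Theta(x)=\delta^{p+1}\theta\big((x-t)/\delta\big)\,v^{(p+1)}(x),
\]
where $\theta\in C_0^\infty(2,3)$ is fixed, nonnegative and not identically zero. On $W$, the function $v$ is a sine wave with period between $\delta$ and $2\delta$. So Lemma~\ref{lem:rigid} applies to $\Theta$, and
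\[
|(v,\Theta^{(p+1)})|=(v^{(p+1)},\Theta)\ge c\delta^{-p}.
\]
On the other hand, $v=e+v_N$, and $\Delta_\ell v_N=-\Delta_\ell e$ on $W$. Hence
\[
|(v,\Theta^{(p+1)})|\le|(e',\Theta^{(p)})|+|(v_N,\Theta^{(p+1)})|
\le C\delta^{1/2-p}\big(\|e'\|_W+\lambda^{1/2}\|\Delta_\ell e\|_W\big).
\]
Squaring and summing over the windows, of which there are at least $c/\delta$, we obtain
\[
\|e'\|^2+\lambda\|\Delta_\ell e\|^2\ge c\delta^{-2}.
\]
For $y$ in the support of $\varphi$ we have $\|\Delta_\ell e\|\le\|\Delta_ye\|+\gamma\|e'\|$. Since $\lambda\gamma^2\le1$, we conclude that $\en e^2\ge c\delta^{-2}$.

Now \eqref{identity}, \eqref{data} and Poincar\'e's inequality give
\[
c\delta^{-2}\le C\delta^{-2}\|e\|+C\|e\|^2,\qquad
c\delta^{-2}\le C\delta^{-1}\|e'\|+C\|e'\|^2.
\]
Thus $\|e\|\ge c$ and $\|e'\|\ge c/\delta$. Since $\|f\|\le C\delta^{-2}$, this gives $\|e\|\ge c\delta^2\|f\|$ and $\|e'\|\ge c\delta\|f\|$, as asserted.
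\end{proof}

\begin{thebibliography}{99}

\bibitem{AB}
G.~Acosta and J.~P. Borthagaray, \emph{A fractional Laplace equation: regularity of solutions and finite element approximations}, SIAM J. Numer. Anal. \textbf{55} (2017), 472--495.

\bibitem{BS}
I.~Babu\v{s}ka and M.~Suri, \emph{On locking and robustness in the finite element method}, SIAM J. Numer. Anal. \textbf{29} (1992), 1261--1293.

\bibitem{Bertoin}
J.~Bertoin, \emph{L\'evy Processes}, Cambridge University Press, 1996.

\bibitem{BGR}
K.~Bogdan, T.~Grzywny, and M.~Ryznar, \emph{Barriers, exit time and survival probability for unimodal L\'evy processes}, Probab. Theory Related Fields \textbf{162} (2015), 155--198.

\bibitem{DXYZ}
Q.~Du, H.~Xie, X.~Yin, and J.~Zhang, \emph{Error estimates of finite element methods for nonlocal problems using exact or approximated interaction neighborhoods}, arXiv:2409.09270.

\bibitem{ELT}
E.~Ekstr\"om, C.~Lindberg, and J.~Tysk, \emph{Optimal liquidation of a pairs trade}, Advanced Mathematical Methods for Finance, Springer, 2011, pp.~247--255.

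\bibitem{GR}
B.~Green and I.~Z. Ruzsa, \emph{On the arithmetic Kakeya conjecture of Katz and Tao}, Period. Math. Hungar. \textbf{78} (2019), 135--151.

\bibitem{GrRy}
T.~Grzywny and M.~Ryznar, \emph{Potential theory of one-dimensional geometric stable processes}, Colloq. Math. \textbf{129} (2012), 7--40. Numbering as in arXiv:1107.0745.

\bibitem{HST}
Z.~Han, J.~Scott, and X.~Tian, \emph{On optimal convergence rates for parametrized variational problems with applications to nonlocal models}, arXiv:2611.09011.

\bibitem{KT}
N.~H. Katz and T.~Tao, \emph{Bounds on arithmetic projections, and applications to the Kakeya conjecture}, Math. Res. Lett. \textbf{6} (1999), 625--630.

\bibitem{LLW}
S.~Larsson, C.~Lindberg, and M.~Warfheimer, \emph{Optimal closing of a pair trade with a model containing jumps}, Appl. Math. \textbf{58} (2013), 249--268. Numbering and constants as in arXiv:1004.2947.

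\bibitem{MS}
Y.~Meng and Z.~Shi, \emph{Asymptotically compatible error bound of finite element method for nonlocal diffusion model with an efficient implementation}, arXiv:2408.16243.

\bibitem{Schatz}
A.~H. Schatz, \emph{An observation concerning Ritz-Galerkin methods with indefinite bilinear forms}, Math. Comp. \textbf{28} (1974), 959--962.

\bibitem{TD}
X.~Tian and Q.~Du, \emph{Asymptotically compatible schemes and applications to robust discretization of nonlocal models}, SIAM J. Numer. Anal. \textbf{52} (2014), 1641--1665.

\end{thebibliography}

\end{document}
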